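# Decentralized Control of Partially Observed Fuzzy Discrete Event Systems for Simulation Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Qiu characterized the specifications that one fully observing supervisor can enforce on a max–min fuzzy discrete event system (FDES) up to fuzzy simulation equivalence. They left partial observation and decentralized control open. We extend their theorem to any number of finite-state, possibly nondeterministic, local supervisors composed in parallel with the plant, each with its own degrees of controllability and observation. First, we construct in polynomial time a least supervisor for each site. This gives a necessary and sufficient condition for target and range control of max–min systems. Then we show that the condition is decidable in polynomial time for a fixed number of sites and is EXPTIME-complete in general. Finally, we prove that the minimum is the only t-norm for which the decentralized problem is decidable: for every other t-norm, two sites suffice for undecidability. For one fully observing supervisor and rational data, the problem is decidable for the Łukasiewicz t-norm and undecidable for the product.

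## I. Introduction

A discrete event system (DES) changes state when events occur, and a supervisor restricts its behavior by disabling some of them [1]. Classical specifications are languages. For nondeterministic systems, languages lose the branching structure, which led Zhou and Kumar [2] to study control for simulation equivalence.

Lin and Ying [3] introduced FDESs to describe vague states and transitions. Their control for language equivalence was studied in [4], [5], and under partial observation and decentralization in [6], [7]. Deng and Qiu [8] carried simulation-equivalence control over to max–min FDESs. Their main theorem says that a supervisor $S$ with $G\|S\sim R$ exists if and only if $R\subseteq G$ and $G\|R^+\subseteq R$. Here $\subseteq$ is fuzzy simulation, and $R^+$ is $R$ with one extra state that absorbs uncontrollable events. The theorem assumes a single supervisor, full observation, and the minimum as t-norm. Removing the first two assumptions is posed in [8] as future work.

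The closest results on these questions concern crisp systems. Kumar *et al.* [9] showed that nondeterministic supervisors avoid the subset construction for language specifications under partial observation; see [10] for the decentralized case. Li [11] treats similarity control under partial observation, where the specification is an upper bound. Wang *et al.* [12] add required events under full observation. Sun, Lin and Chen [13] give exponential tests for decentralized bisimilarity control by deterministic supervisors. Yin [14] proves that decentralized control with exclusive-or fusion is undecidable. Crisp results cannot simply be applied to each cut of an FDES, because simulation of all cuts does not imply fuzzy simulation (Example 1).

Throughout, supervisors are finite fuzzy automata, and one t-norm is used for both composition and simulation. Our contributions are the following.

1. In Section IV-A we remove both assumptions for max–min systems (Theorem 1). Our observation model includes crisp masks and degrees of observability. Each local supervisor needs at most $|Q|\ell+1$ states, where $Q$ is the state set of the lower specification and $\ell$ is the number of observation levels of the site. This order is optimal in the worst case. Theorems 1 and 2 of [8] are the case of one fully observing site.
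2. In Section IV-B we show that the max–min problem is polynomial for a fixed number of sites, and EXPTIME-complete when that number is part of the input (Theorem 2).
3. In Section V we examine the third assumption. With two sites, the problem is undecidable for every t-norm other than the minimum (Theorem 3). With one fully observing site and rational data, we give a decidable criterion for the Łukasiewicz t-norm (Theorem 4) and prove undecidability for the product (Theorem 5).

Sections II and III contain the preliminaries, and Section VI concludes. Two reductions are postponed to the appendices.

## II. Fuzzy Discrete Event Systems

A *t-norm* is a commutative, associative, monotone operation $*$ on $[0,1]$ with identity $1$. Examples are the minimum, the product, and the Łukasiewicz t-norm $\max\{0,s+t-1\}$. Fix a finite event set $\Sigma$.

**Definition 1.** An FDES, or *fuzzy automaton*, $A$ consists of a finite state set, initial degrees $\iota_A(a)$, marking degrees $m_A(a)$, and transition degrees $\sigma_A(a,a')$ for $\sigma\in\Sigma$, all in $[0,1]$. It is *crisp* if all degrees are $0$ or $1$.

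We write $\operatorname{out}_\sigma(a)=\max_{a'}\sigma_A(a,a')$. Unspecified degrees are $0$. A *run* is a sequence $a_0\sigma_1a_1\sigma_2\cdots$. Its *weight* at time $n$ is the $*$-product of $\iota_A(a_0)$ and its first $n$ transition degrees. For a nonempty word $w$, let $L_A(w)$ be the largest weight of a run on $w$.

The *parallel composition* $A\|B$ has pairs of states as its states. Each of its degrees is the $*$-product of the corresponding degrees of $A$ and $B$. By monotonicity,
$$L_{A\|B}(w)=L_A(w)*L_B(w).\tag{1}$$
For $*=\min$ this is the model of [8].

## III. Fuzzy Simulation of FDESs

We use the simulations of [8], which are the forward simulations of [15].

**Definition 2.** We write $A\subseteq_\phi B$ if $\phi$ is a $[0,1]$-valued matrix such that, for all $a,a',b,\sigma$,
$$\iota_A(a)\le\max_b\ \iota_B(b)*\phi(a,b),\tag{2a}$$
$$m_A(a)*\phi(a,b)\le m_B(b),\tag{2b}$$
$$\phi(a,b)*\sigma_A(a,a')\le\max_{b'}\ \sigma_B(b,b')*\phi(a',b').\tag{2c}$$
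We write $A\subseteq B$ if such a $\phi$ exists, and $A\sim B$ if also $B\subseteq A$.

**Example 1.** Let $A$ have one state $a$, with initial degree $1$, a $\sigma$-loop of degree $1$, and a $\tau$-loop of degree $1/2$. Let $B$ have two states. State $b_1$ has initial degree $1$ and a $\sigma$-loop of degree $1$. State $b_2$ has initial degree $1/2$ and both loops with degree $1/2$. For each $\lambda>0$, the crisp automata obtained by keeping the degrees $\ge\lambda$ are in simulation. Yet $A\not\subseteq B$: (2a) forces $\phi(a,b_1)=1$, and then (2c) fails for $\tau$.

Simulation can be verified by the usual fixed-point iteration (cf. [16]). Put $V_N=\{0,1/N,\dots,1\}$.

**Lemma 1.** *Let $V$ be a finite set containing $0$, $1$ and all degrees of $A$ and $B$. Suppose that the t-norm is the minimum, or that it is the Łukasiewicz t-norm and $V=V_N$. Then $A\subseteq B$ is decidable in time polynomial in $|V|$ and the sizes of $A$ and $B$.*

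*Proof.* Rounding up to $V$ is monotone and commutes with $t\mapsto t*v$ for $v\in V$. It therefore turns any simulation into a $V$-valued one. Start from the all-ones matrix. While (2b) or (2c) fails at some $(a,b)$, lower that entry to the next value of $V$. The matrix always dominates every $V$-valued simulation. Each entry is lowered fewer than $|V|$ times, and at the end it remains to test (2a). ∎

**Proposition 1** ([8, Propositions 1, 4 and 5]). *For the minimum t-norm, $\subseteq$ is transitive, and $A\subseteq B\|C$ holds if and only if $A\subseteq B$ and $A\subseteq C$.*

In particular, composition is then monotone with respect to $\subseteq$. The next lemma holds for every t-norm.

**Lemma 2.** *Let $A\subseteq_\phi B$. For every run $(a_n)$ of $A$, with weights $W_A(n)$, there is a run $(b_n)$ of $B$ on the same events, with weights $W_B(n)$, such that for all $n$ and $\sigma$*
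$$W_A(n)\le W_B(n)*\phi(a_n,b_n),$$
$$W_A(n)*\operatorname{out}_\sigma(a_n)\le W_B(n)*\operatorname{out}_\sigma(b_n).\tag{3}$$
*If the first run is ultimately periodic, the second can be chosen so too. In particular, $L_A\le L_B$.*

*Proof.* Let $b_0$ attain the maximum in (2a). Let $b_{n+1}$ attain the maximum in (2c), chosen as a fixed function of $(a_n,b_n,\sigma_{n+1},a_{n+1})$. The first inequality follows by induction, and periodicity follows from finiteness. By (2c), $\phi(a,b)*\operatorname{out}_\sigma(a)\le\operatorname{out}_\sigma(b)$, which gives (3). ∎

## IV. Decentralized Fuzzy Simulation-Equivalence Control

### A. Existence of Local Supervisors

**Definition 3.** A *site* is a pair $(u,d)$. The map $u:\Sigma\to[0,1]$ gives the degrees of uncontrollability. The map $d:(\Sigma\cup\{\epsilon\})^2\to[0,1]$ gives the degrees to which the site can tell events apart, where $\epsilon$ stands for no event. It is symmetric, vanishes on the diagonal, and satisfies
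$$d(\sigma,\tau)\le\max\{d(\sigma,\rho),d(\rho,\tau)\}.$$
Thus $1-d$ is a fuzzy equivalence relation.

**Definition 4.** A fuzzy automaton $S$ is *$(u,d)$-compatible* if, for all $\sigma,\tau\in\Sigma$ and all states $y,y',y''$:

- (C1) $\operatorname{out}_\sigma(y)\ge u(\sigma)$;
- (C2) $\sigma_S(y,y')\le d(\sigma,\epsilon)$ whenever $y\ne y'$;
- (C3) if $t=\min\{\sigma_S(y,y'),\tau_S(y,y'')\}>d(\sigma,\tau)$, then $\tau_S(y,y')\ge t$.

By (C2), a supervisor changes state on an event only to the degree that it notices the event. By (C3), two events enabled at a level where they are indistinguishable have the same successors at that level.

**Remark 1.** Three special cases motivate the definition.

- Under *full observation*, $d=1$ off the diagonal. Only (C1) remains, and this is [8, Definition 7].
- For an observation mask $M$, let $d(\sigma,\tau)=0$ if $M(\sigma)=M(\tau)$, and $1$ otherwise. For crisp supervisors we obtain the usual mask compatibility (cf. [9]).
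- For degrees of observability $o(\sigma)$, as in [7], put $o(\epsilon)=0$ and $d(\sigma,\tau)=\max\{o(\sigma),o(\tau)\}$ for $\sigma\neq\tau$. Here (C3) follows from (C2), since both transitions in its hypothesis are loops.

Given a plant $G$, specifications $R,R'$, and sites $(u_i,d_i)$ for $1\le i\le k$, the *range problem* asks for $(u_i,d_i)$-compatible supervisors $S_i$ with
$$R\subseteq G\|S_1\|\cdots\|S_k\subseteq R'.\tag{4}$$
The *target problem* is the case $R'=R$. We denote the state sets of $G,R,R'$ by $X,Q,Q'$. For the rest of this section, $*=\min$.

Following the plan of [2] and [8], we look for a least compatible automaton that simulates $R$. Fix a site $(u,d)$. Let $0=\theta_0<\dots<\theta_\ell=1$ list $0$, $1$ and the values of $d$. Call $(\theta_{j-1},\theta_j]$ *band $j$*, and put $t^-=\theta_{j-1}$ for $t$ in band $j$. For all $\sigma,\tau\in\Sigma\cup\{\epsilon\}$,
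$$t>d(\sigma,\tau)\ \Longrightarrow\ t^-\ge d(\sigma,\tau).\tag{5}$$

What a site can distinguish depends on the weight of the current run, so Step 1 below records the band of that weight. Steps 2 and 3 adapt the idea of [9] of adding transitions to the specification instead of determinizing it.

**Algorithm 1** (construction of $R^\sharp$).

*Step 1.* Define $R^\circ$ on $Z=Q\times\{1,\dots,\ell\}$. The state $(q,j)$ has initial degree $\iota_R(q)$ if this number lies in band $j$, and has marking degree $\min\{m_R(q),\theta_j\}$. If $t=\min\{\sigma_R(q,q'),\theta_j\}$ lies in band $i$, add a $\sigma$-transition $(q,j)\to(q',i)$ of degree $t$. Call it *hidden* if $t>d(\sigma,\epsilon)$, and *visible* otherwise.

*Step 2.* Let $H(z,p)$ be the maximum, over paths of hidden transitions from $z$ to $p$, of the least degree on the path. Here $H(z,z)=1$, and $H(z,p)=0$ if there is no path. Define an automaton $A$ on $Z\cup\{\bot\}$. On $Z$ put
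$$\iota_A=\iota_{R^\circ},\qquad m_A(z)=\max_p\min\{H(z,p),m_{R^\circ}(p)\}.$$
Insert the following transitions, keeping the largest degree when several coincide.

- (a) For each $\sigma$-transition $p\to p'$ of $R^\circ$, of degree $t'>0$, and each $z$ with $H(z,p)>0$, insert a $\sigma$-transition from $z$ of degree $\min\{H(z,p),t'\}$. It leads to $p'$ if $p\to p'$ is visible, and to $z$ if it is hidden.
- (b) For each $y\in Z\cup\{\bot\}$ and each $\sigma$, insert a $\sigma$-transition from $y$ of degree $u(\sigma)$. It leads to $\bot$ if $u(\sigma)\le d(\sigma,\epsilon)$, and to $y$ otherwise.

*Step 3.* While some instance of (C3) fails, raise the degree $\tau(y,y')$ in that instance to $t$. The result is $R^\sharp$.

The automaton $R^\sharp$ has $|Q|\ell+1$ states. Every degree produced is $0$, $1$ or an input degree. Hence each entry is raised only polynomially often, and the algorithm takes polynomial time. The next two lemmas show that $R^\sharp$ is the desired least automaton.

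**Lemma 3.** *$R^\sharp$ is $(u,d)$-compatible, and $R\subseteq R^\sharp$.*

*Proof.* Rule (b) gives (C1), and Step 3 gives (C3). Condition (C2) holds after Step 2 by construction. If Step 3 raises $\tau(y,y')$ to $t$ with $y\ne y'$, then
$$t\le\sigma(y,y')\le d(\sigma,\epsilon)\le\max\{d(\sigma,\tau),d(\tau,\epsilon)\}.$$
Since $t>d(\sigma,\tau)$, we get $t\le d(\tau,\epsilon)$. So (C2) is preserved.

The matrix with nonzero entries $\chi(q,(q,j))=\theta_j$ shows $R\subseteq R^\circ$. Indeed, (2a)–(2c) follow from Step 1, because a number in band $i$ is at most $\theta_i$.

Next, $\chi'(p,z)=H(z,p)$ shows $R^\circ\subseteq A$. Conditions (2a) and (2b) follow from $H(z,z)=1$ and the definition of $m_A$. For (2c), take a transition $p\to p'$ of degree $t'$ and answer it from $z$ by rule (a). If it is visible, the new pair has $\chi'(p',p')=1$. If it is hidden, the new pair has $\chi'(p',z)\ge\min\{H(z,p),t'\}$.

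Finally, $A\subseteq R^\sharp$ because Step 3 only raises degrees. ∎

**Lemma 4.** *If $S$ is $(u,d)$-compatible and $R\subseteq S$, then $R^\sharp\subseteq S$.*

*Proof.* Let $R\subseteq_\phi S$. Put $\psi(\bot,s)=1$ and
$$\psi((q,j),s)=\begin{cases}\phi(q,s)&\text{if }\phi(q,s)>\theta_{j-1},\\0&\text{otherwise.}\end{cases}$$
Call a $\sigma$-transition $y\to y'$ of degree $t>0$ *matched* if, for every $s$ with $c=\psi(y,s)>0$, there is an $s'$ such that
$$\min\{\sigma_S(s,s'),\psi(y',s')\}\ge\min\{c,t\}\quad\text{and}\quad\sigma_S(s,s')>t^-.\tag{6}$$
The first inequality is (2c). The second lets us apply (C2) and (C3) in $S$ even when $c<t$. We show that every transition created by the algorithm is matched.

1) Consider a transition $(q,j)\to(q',i)$ of $R^\circ$, of degree $t$. We have $i\le j$, so $\mu=\min\{c,t\}>\theta_{i-1}=t^-$. By (2c) for $\phi$, some $s'$ has $\sigma_S(s,s')\ge\mu$ and $\phi(q',s')\ge\mu$. Then $\psi((q',i),s')\ge\mu$, and (6) holds.

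If the transition is hidden, then (5), (6) and (C2) force $s'=s$. Induction along a hidden path now gives
$$\psi(p,s)\ge\min\{\psi(z,s),H(z,p)\}.\tag{7}$$

2) Consider a transition of type (a), of degree $t=\min\{H(z,p),t'\}$, and let $c=\psi(z,s)>0$. By (7), $\psi(p,s)\ge\min\{c,H(z,p)\}>0$. Part 1, applied to $p\to p'$, gives an $s'$ with
$$\min\{\sigma_S(s,s'),\psi(p',s')\}\ge\min\{c,t\},\qquad\sigma_S(s,s')>(t')^-\ge t^-.$$
In the visible case this is (6). In the hidden case $s'=s$, and (6) holds because $\psi(z,s)=c$.

3) For a transition of type (b), use (C1) to choose $s'$ with $\sigma_S(s,s')\ge u(\sigma)$. If $u(\sigma)\le d(\sigma,\epsilon)$, then (6) holds since $\psi(\bot,s')=1$. Otherwise $s'=s$ by (C2), and (6) holds again.

4) Suppose that Step 3 is applied to a matched $\sigma$-transition $y\to y'$ and a matched $\tau$-transition $y\to y''$, whose smaller degree is $t>d(\sigma,\tau)$. Given $s$ with $c=\psi(y,s)>0$, let $s',s''$ be their answers, and put
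$$v=\min\{\sigma_S(s,s'),\tau_S(s,s'')\}.$$
Then $v\ge\min\{c,t\}$ and $v>t^-\ge d(\sigma,\tau)$. By (C3), $\tau_S(s,s')\ge v$. Also $\psi(y',s')\ge\min\{c,t\}$. So the raised transition is matched.

This proves (2c) for $\psi$. If $(q,j)$ has initial degree $t>0$, then $t>\theta_{j-1}$, and some $s$ has $\min\{\iota_S(s),\phi(q,s)\}\ge t$. This gives (2a). For $p=(q,j)$, (7) yields
$$\min\{\psi(z,s),H(z,p),m_{R^\circ}(p)\}\le\min\{\phi(q,s),m_R(q)\}\le m_S(s),$$
which gives (2b). ∎

We can now state the main theorem. Let $R_i^\sharp$ be the output of Algorithm 1 for site $i$.

**Theorem 1.** *For max–min FDESs and any sites $(u_i,d_i)$, $1\le i\le k$, compatible supervisors satisfying (4) exist if and only if*
$$R\subseteq G\quad\text{and}\quad G\|R_1^\sharp\|\cdots\|R_k^\sharp\subseteq R'.\tag{8}$$
*In that case $(R_1^\sharp,\dots,R_k^\sharp)$ is a solution, and every solution satisfies $R_i^\sharp\subseteq S_i$ for all $i$. The supervisor $R_i^\sharp$ has $|Q|\ell_i+1$ states and is computed in polynomial time from $R$ and site $i$ alone.*

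*Proof.* For sufficiency, take $S_i=R_i^\sharp$. By Lemma 3 these automata are compatible and simulate $R$. Together with $R\subseteq G$, Proposition 1 gives the left half of (4). The right half is part of (8).

For necessity, Proposition 1 and (4) give $R\subseteq G$ and $R\subseteq S_i$. Lemma 4 gives $R_i^\sharp\subseteq S_i$. Hence
$$G\|R_1^\sharp\|\cdots\|R_k^\sharp\subseteq G\|S_1\|\cdots\|S_k\subseteq R'.\qquad∎$$

**Remark 2.** Under full observation, $\ell=1$ and no transition is hidden. Both $R^\sharp$ and the automaton $R^+$ of [8] are then least compatible automata simulating $R$ (see [8, Lemmas 3 and 4]), so $R^\sharp\sim R^+$. Taking $k=1$ recovers Theorems 1 and 2 of [8].

**Example 2.** Let $R$ start in $q_0$ with degree $1$. Events $\alpha$ and $\beta$ lead from $q_0$ to $q_1$ with degree $0.8$, and $\gamma$ leads from $q_0$ to $q_2$ with degree $1$. The plant has in addition a $\gamma$-transition $q_1\to q_2$ of degree $1$. Two sites have $u(\alpha)=u(\beta)=0.8$, $u(\gamma)=0$ and $o(\gamma)=1$. Their degrees of observability for $(\alpha,\beta)$ are $(\omega_1,0)$ and $(0,\omega_2)$.

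If $\omega_1\ge0.8$, then $\alpha$ takes $R_1^\sharp$ to $(q_1,j)$ for some $j$, or to $\bot$, and $\gamma$ is disabled there. If $\omega_1<0.8$, both supervisors loop on $\alpha$ and allow $\alpha\gamma$. The event $\beta$ is symmetric. So the target problem is solvable exactly when $\min\{\omega_1,\omega_2\}\ge0.8$, and neither site can solve it alone.

The next example shows that the factor $\ell$ cannot be avoided.

**Example 3.** Fix $n,\ell\ge1$, and let $i,j$ range over $1,\dots,\ell$. There is one site, with $u=0$, $o(\eta_i)=i/\ell$, and all other events fully observable. Both $R$ and $G$ start in $r$ with degree $1$. Their transitions are
$$R:\quad r\xrightarrow{\lambda_j}q_1\xrightarrow{\alpha}\cdots\xrightarrow{\alpha}q_n,\qquad q_m\xrightarrow{\eta_i}r_i\xrightarrow{\gamma_i}f\quad(1\le m\le n),$$
$$G:\quad r\xrightarrow{\lambda_j}x_j\xrightarrow{\alpha}x_j,\qquad x_j\xrightarrow{\eta_i}r_i\xrightarrow{\gamma_i}f,\qquad x_j\xrightarrow{\gamma_j}f.$$
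The $\lambda_j$-transitions have degree $j/\ell$, and the others have degree $1$.

Clearly $R\subseteq G$. In $R^\sharp$, the state $(q_m,j)$ enables $\gamma_i$ exactly when $i<j$. Relate $(x_j,(q_m,j))$ to $q_m$, and every other reachable pair to its plant state. This shows $G\|R^\sharp\subseteq R$, so the target problem is solvable.

Let $S$ be any solution, with $R\subseteq_\phi S$. Apply Lemma 2 to the run on $\lambda_j\alpha^{m-1}$. It gives a state $y_{m,j}$, reached with positive weight, with $\phi(q_m,y_{m,j})\ge j/\ell$. This state has the following properties.

- It can execute $\alpha^{n-m}$. By (1) and $L_R(\lambda_j\alpha^n)=0$, it cannot execute $\alpha^{n-m+1}$.
- For $i<j$ it answers $\eta_i$ with a loop, by (C2), and therefore enables $\gamma_i$. It disables $\gamma_j$, since $L_R(\lambda_j\alpha^{m-1}\gamma_j)=0$.

Hence $y_{m,j}$ determines $(m,j)$, and $S$ has at least $n\ell$ states. As $|Q|=n+\ell+2$, this is at least $|Q|\ell/2$ when $n\ge\ell+2$.

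### B. Complexity of the Existence Test

**Theorem 2.** *For max–min FDESs with rational degrees, the range and target problems are decidable in polynomial time for each fixed $k$. When $k$ is part of the input, both are EXPTIME-complete. Hardness holds even for crisp data, a one-state plant, and sites that control all events and observe all but one.*

*Proof.* The composition in (8) has $|X|\prod_i(|Q|\ell_i+1)$ states and uses only input degrees, $0$ and $1$. Lemma 1 gives both upper bounds. The lower bound is proved in Appendix A. ∎

## V. Control Under Other t-Norms

### A. Two Sites

If $*$ is not the minimum, there is a $\kappa\in(0,1)$ with $\kappa*\kappa<\kappa$. Otherwise $s=s*s\le s*t\le s$ for all $s\le t$. Two supervisors then cannot both enable an event to degree $\kappa$ when the required degree is $\kappa$. We show that coordinating them is undecidable.

The encoding of pairs of words is taken from Yin's reduction for exclusive-or [14]. Here the fusion rule is monotone, the local degrees are arbitrary reals, and the supervisors must be finite, so the rest of the argument differs.

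**Theorem 3.** *Fix any t-norm other than the minimum, and $\kappa$ as above. The target problem with two sites is undecidable. This holds even for crisp sites, a crisp deterministic plant, and a deterministic specification with degrees in $\{0,\kappa,1\}$.*

*Proof.* Let $M$ be a deterministic Turing machine with a one-way infinite tape. Write its configurations as nonempty words over an alphabet $\Delta$, with initial configuration $c_0$. For a nonhalting configuration $c$, let $c^+$ be its successor with one blank appended, so that $|c^+|=|c|+1$.

Let $\Sigma=\Delta\cup\Delta'\cup\{\#\}$, where $\Delta'$ is a primed copy of $\Delta$. For $x,y\in\Delta^*$, let $\langle x,y\rangle$ alternate the letters of $x$ and $y'$, followed by the rest of the longer word. The languages
$$K_\kappa=\{\langle c,c\rangle: c\text{ a configuration}\}\cup\{\langle c^+,c\rangle:c\text{ nonhalting}\},$$
$$K_1=\{\langle c_0,\epsilon\rangle\}\cup\{\langle\epsilon,c\rangle:c\text{ rejecting}\}$$
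are disjoint. They are effectively regular, because a step changes a configuration only near the head and at its end.

Let $R$ be a deterministic automaton generating the prefixes of $(K_\kappa\cup K_1)\#$. Its $\#$-transition after a word of $K_\kappa$ has degree $\kappa$. All its other nonzero degrees, and all its markings, are $1$. Obtain $G$ by replacing $\kappa$ with $1$. Both sites control only $\#$. Site 1 observes $\Delta\cup\{\#\}$, and site 2 observes $\Delta'\cup\{\#\}$.

*Suppose that $M$ rejects*, and that $S_1,S_2$ is a solution. By (C1) and (C2), the events that site $i$ does not observe act in $S_i$ as identity matrices. Put $f_1(x)=L_{S_1}(x\#)$ and $f_2(y)=L_{S_2}(y'\#)$. By (1) and Lemma 2,
$$f_1(x)*f_2(y)=t\quad\text{whenever }\langle x,y\rangle\in K_t,\ t\in\{\kappa,1\}.\tag{9}$$
We claim that $f_1(c)*\kappa=\kappa$ along the computation from $c_0$. This holds at $c_0$, since (9) forces $f_1(c_0)=1$. If it holds at a nonhalting $c$, then
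$$f_1(c^+)*\kappa=f_1(c^+)*f_2(c)*f_1(c)=\kappa*f_1(c)=\kappa.$$
At the final, rejecting configuration, (9) gives $f_2(c)=1$ and hence $f_1(c)=\kappa$. Thus $\kappa*\kappa=\kappa$, a contradiction.

*Suppose that $M$ accepts.* Let $C$ be the set of configurations from which the last configuration of this computation is reached. It is finite, since every step increases the length. It contains $c_0$ and no rejecting configuration. For nonhalting $c$, we have $c\in C$ if and only if $c^+\in C$.

Let $f_1$ be $1$ on $C\cup\{\epsilon\}$ and $\kappa$ elsewhere. Let $f_2$ be $\kappa$ on $C$ and $1$ elsewhere. Then (9) holds. Let $S_i$ be a complete crisp deterministic automaton that computes $f_i$ from its own letters and loops on those of the other site. Mark all its states, and add $\#$-loops of degree $f_i$. These supervisors are compatible. States of $R$ and $G\|S_1\|S_2$ reached by the same word have equal outgoing degrees. Relating them gives simulations in both directions.

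A decision procedure would therefore separate the machines that accept the empty input from those that reject it. These two sets are recursively inseparable. ∎

### B. One Fully Observing Site

We return to the architecture of [8] and change only the t-norm. First let $*$ be the Łukasiewicz t-norm, and let all degrees of $G,R,R',u$ lie in $V_N$. Supervisors may still use arbitrary real degrees. As in crisp similarity control (see [12]), we use relations between plant and specification states as supervisor states.

**Algorithm 2** (construction of $T$). Take as states all matrices $E:X\times Q'\to V_N$. Let $\iota_T(E)$, $m_T(E)$ and $\sigma_T(E,E')$ be the largest $t\in V_N$ that satisfies, respectively, for all $x,x',q$,
$$\iota_G(x)*t\le\max_{q'}\ \iota_{R'}(q')*E(x,q'),$$
$$E(x,q)*m_G(x)*t\le m_{R'}(q),$$
$$E(x,q)*\sigma_G(x,x')*t\le\max_{q'}\ \sigma_{R'}(q,q')*E'(x',q').$$
Then repeatedly delete states that violate (C1) in the remaining automaton. The zero matrix is never deleted.

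**Theorem 4.** *For the Łukasiewicz t-norm, one fully observing site and rational data, the range problem is solvable if and only if $R\subseteq G\|T$. In that case $T$ is a solution. The condition is decidable in exponential time.*

*Proof.* For sufficiency, note that $T$ is compatible and that $((x,E),q)\mapsto E(x,q)$ is a simulation from $G\|T$ to $R'$.

For necessity, let $S$ be compatible, with $R\subseteq_\phi G\|S\subseteq_\psi R'$. We round the degrees of $S$ and carry the remainder forward. Let $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote rounding to multiples of $1/N$. For $t\in[0,1]$ and $\rho\in[0,1/N)$, put $\hat t=\lfloor t+\rho\rfloor$ and $\rho'=t+\rho-\hat t$. For $g,r\in V_N$ and $a,a'\in[0,1]$,
$$a*g*t\le r*a'\ \Longrightarrow\ \lceil a-\rho\rceil*g*\hat t\le r*\lceil a'-\rho'\rceil,\tag{10}$$
$$a*r\le g*t*a'\ \Longrightarrow\ \lfloor a+\rho\rfloor*r\le g*\hat t*\lfloor a'+\rho'\rfloor.\tag{11}$$
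Indeed, the hypothesis of (10) says that $a+g+t-2\le\max\{0,r+a'-1\}$. Subtract $\rho'$ and round up. The hypothesis of (11) says that $a+r-1\le\max\{0,g+t+a'-2\}$. Add $\rho$ and round down.

For each state $y$ of $S$ and each $\rho\in[0,1/N)$, define the $V_N$-valued matrices
$$E_{y,\rho}(x,q)=\lceil\psi((x,y),q)-\rho\rceil,\qquad F_{y,\rho}(p,x)=\lfloor\phi(p,(x,y))+\rho\rfloor.$$
Applying (10) to (2a)–(2c) for $\psi$ gives the following bounds before any deletion.

- For $t=\iota_S(y)$ and $\rho=0$, we get $\iota_T(E_{y,\rho'})\ge\hat t$, by taking $a=1$.
- For $t=m_S(y)$, we get $m_T(E_{y,\rho})\ge\hat t$, by taking $a'=1$.
- For $t=\sigma_S(y,y')$, we get $\sigma_T(E_{y,\rho},E_{y',\rho'})\ge\hat t$.

Since $t\ge u(\sigma)$ implies $\hat t\ge u(\sigma)$, the states $E_{y,\rho}$ satisfy (C1) among themselves. So none of them is deleted. Now put
$$\chi(p,(x,E))=\max\{F_{y,\rho}(p,x):E_{y,\rho}=E\},\qquad\max\emptyset=0.$$
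Apply (11) to (2a)–(2c) for $\phi$, with the same three substitutions. For (2b) and (2c), use a pair $(y,\rho)$ attaining the maximum in $\chi$. Together with the three bounds above, this gives (2a)–(2c) for $\chi$. Hence $R\subseteq G\|T$.

Finally, $T$ has at most $(N+1)^{|X||Q'|}$ states, and a common denominator $N$ has polynomially many bits. Lemma 1 gives the time bound. ∎

For the product there is no decidable criterion.

**Theorem 5.** *For the product t-norm, the target problem is undecidable. This holds even for one fully observing site, rational degrees, and three events, all fully controllable.*

*Proof.* See Appendix B. ∎

## VI. Conclusion

For max–min FDESs, simulation-equivalence control by several partially observing supervisors reduces to two simulation tests. The least local supervisors are computed independently, their size has optimal worst-case order, and the problem is EXPTIME-complete for an unbounded number of sites. For every other t-norm, the problem with two sites is undecidable.

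We have not determined the exact complexity of the Łukasiewicz problem with one site, or its decidability under partial observation. Adding a nonblocking requirement to Theorem 1 is another question for further work.

## Appendix A: Proof of the Lower Bound in Theorem 2

Simulation problems for products of automata are known to be EXPTIME-hard [17]. We first derive the form that we need, and then embed it in a target problem. All automata here are crisp, and all states of the input automata are marked.

Take an alternating Turing machine that uses $k\ge2$ cells on the given input, halts on every branch, and has two moves $c\in\{0,1\}$ in each nonhalting configuration. With $k$ polynomial in the input, acceptance is EXPTIME-hard [18]. Events are tuples $(p,h,\gamma,c)$ of a control state, a head position, a tape symbol and a move.

The automaton $A_i$ stores the content of cell $i$, starting from its initial content. It loops on events with $h\ne i$. It enables an event with $h=i$ only in state $\gamma$, and then stores the symbol written by that move, or keeps $\gamma$ if $p$ is halting.

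The automaton $B$ has a state $\top$ that loops on all these events, and states $(p,h,C)$. Here $C$ is $\{0\}$ or $\{1\}$ for existential $p$, and $C=\{0,1\}$ otherwise. Its initial states are those with the initial control state and head position. From $(p,h,C)$, an event $(p',h',\gamma,c)$ acts as follows.

- It leads to $\top$ if $(p',h')\ne(p,h)$, or $c\notin C$, or $p$ is accepting.
- Otherwise, it is disabled if $p$ is rejecting.
- In the remaining case, it leads to all states with the control state and head position produced by the move.

By induction on the remaining computation time, a tape $w$, viewed as a state of $A_1\|\cdots\|A_k$, is simulated by some state $(p,h,C)$ exactly when the configuration $(p,h,w)$ is accepting. So the machine accepts if and only if
$$A_1\|\cdots\|A_k\subseteq B.\tag{12}$$

Add new events $\alpha_1,\dots,\alpha_k,\beta$. Let $R$ consist of disjoint copies of $B,A_1,\dots,A_k$ and new states $r,r_1,\dots,r_k$, with $r$ the only initial state. Add $\beta$-transitions from $r$ to the initial states of $B$. For each $i$, add an $\alpha_i$-transition $r\to r_i$ and a $\beta$-transition from $r_i$ to the initial state of $A_i$. Let $G$ be a single state that loops on all events, so that $R\subseteq G$. Site $i$ controls all events and observes all except $\alpha_i$.

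Apart from the unreachable state $\bot$, the automaton $R_i^\sharp$ differs from $R$ only at $r$. There $\alpha_i$ is a loop, and $\beta$ may also lead to the initial state of $A_i$. Consequently, a state of $R_1^\sharp\|\cdots\|R_k^\sharp$ with a component $q\ne r$ is simulated by the state $q$ of $R$.

The $\alpha_i$-successor of $(r,\dots,r)$ has a component $r_i$. Every $\beta$-successor has an initial state of $B$ as a component, except for the initial state of $A_1\|\cdots\|A_k$. This last successor must also be simulated by an initial state of $B$. Hence (8), with $R'=R$, is equivalent to (12). ∎

## Appendix B: Proof of Theorem 5

A *multiplier graph* is a finite directed graph with a start vertex and two edges, numbered $1$ and $2$, leaving each vertex. Each edge $e$ carries a rational vector $w(e)\in[1/2,2]^3$. An infinite path $e_1e_2\cdots$ from the start vertex is *safe* if all coordinatewise products $z(n)=w(e_1)\cdots w(e_n)$ lie in $[1,2]^3$. We put $z(0)=(1,1,1)$.

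**Lemma 5.** *It is undecidable whether a multiplier graph has an ultimately periodic safe path.*

*Proof.* Consider nondeterministic programs with integer registers $a,b$, initially $0$. The instructions are increments, decrements, and zero tests that block when they fail. For positive integers $p,q$, let $M(p,q)$ be the following block:

> Repeat $(a\gets a-p,\ b\gets b+q)$ any number of times, then test $a=0$. Repeat $(b\gets b-1,\ a\gets a+1)$ any number of times, then test $b=0$.

Starting from $b=0$, the block can be completed exactly when $a$ is a nonnegative multiple of $p$. It then replaces $a$ by $aq/p$.

Encode the counters $(m,n)$ of a two-counter machine as $a=2^m3^n$. For $p\in\{2,3\}$, the block $M(1,p)$ increments a counter, and $M(p,1)$ decrements a positive counter. To verify that a counter is zero, subtract some $r\in\{1,\dots,p-1\}$ from $a$, run $M(p,p)$, and add $r$ back. So reachability of a halting instruction is undecidable for these programs [19].

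Add a third register that is incremented after every instruction. Represent a register value $c$ by a number in $[1,2]$ of the form $3^c2^m$, with $m\in\mathbb Z$.

- An increment multiplies by $3/2$ or $3/4$, and a decrement by $4/3$ or $2/3$. In each case some choice stays in $[1,2]$.
- A zero test multiplies by $2$ and by $1/2$ on two consecutive edges, in either order. This can be done safely exactly when the number is $1$ or $2$, that is, when $c=0$.

Give the halting vertex a loop with vector $(1,1,1)$. Make every out-degree two by inserting trees of edges with vector $(1,1,1)$ and duplicating edges.

A halting computation gives an ultimately periodic safe path. Conversely, on such a path the product over one period must be $(1,1,1)$. The period therefore contains no increment of the third register, so the path has reached the halting vertex. ∎

*The reduction.* Fix a multiplier graph. For $j=1,2,3$ put $w_{j+3}=1/w_j$, and along a path put $\zeta_j=z_j$ and $\zeta_{j+3}=2/z_j$. Then $\zeta_j(n+1)=\zeta_j(n)w_j(e_{n+1})$ for all six $j$. The path is safe exactly when all $\zeta_j(n)\ge1$.

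We describe automata by their transitions on one event $\alpha$ and an integer *label* on each state. A label $m$ stands for two more transitions, on events $\beta_+$ and $\beta_-$, into a dead state. Their degrees are $5^{\pm m-25}$ in the plant and in the supervisor that we construct, and $5^{\pm m-50}$ in the specification and the closed loop. All markings are $0$.

Thus composition adds labels. Moreover, a simulation for $\alpha$ that relates only equal labels extends to all three events by relating the dead states. We discard unreachable states, and call a state with positive initial degree a *root*.

Let $K(M,t,s)$ have a root with label $s$ and initial degree $t$, and one more state for each label in $M$. Every state has an $\alpha$-transition of degree $t$ to every nonroot state. Put
$$P=K(\{0,1\},1,0),\qquad F=K(\{0,\dots,4\},\tfrac12,0),$$
$$I_s=K(\{0\},1,s),\qquad U_s=K(\{0,\dots,6\},1,s).$$

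For $1\le j\le6$, the automaton $B_{j,s}$ has a root with label $s$ and initial degree $\zeta_j(0)/2$. It has one state for each edge of the graph, labeled by the number of that edge. It also has four *free* states, labeled $0,1,2,3$. Its $\alpha$-transitions are as follows.

- The root leads to both edges $e'$ leaving the start vertex, and an edge $e$ leads to both edges $e'$ that follow it. The degree is $w_j(e')/2$.
- The root and all edges lead to the free states $0$ and $3$ with degree $1$.
- Every free state leads to every free state with degree $1$.

With $\sqcup$ denoting disjoint union, put
$$D=I_{-1}\sqcup U_1,\qquad G=P\sqcup\bigsqcup_{j=1}^6(I_{4j}\sqcup B_{j,4j+1}),\qquad R=F\sqcup(G\|D).$$
All degrees are rational and at most $1$. The roots of $R$ have the pairwise distinct labels $-1,0,1,3,4,\dots,26$. The component with root label $4j$ is $B_{j,4j+1}\|I_{-1}=B_{j,4j}$. The one with root label $4j+1$ is $I_{4j}\|U_1=U_{4j+1}$.

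We show that some $S$ satisfies $G\|S\sim R$ if and only if the graph has an ultimately periodic safe path.

*From a path to a supervisor.* Let $e_1e_2\cdots$ be such a path. The sequence $(e_n,z(n))$ is ultimately periodic too. Let $S_0$ have a root $y_0$ with label $0$, and states $y_n$ labeled by the number of $e_n$, folded into a finite lasso according to this period. Add four free states labeled $0,1,2,3$. Each $y_n$ leads to $y_{n+1}$ and to the free states $0$ and $3$. Each free state leads to all free states. The initial degree of $y_0$ and all these transition degrees are $1/2$.

Take $S=S_0\sqcup D$. The part $G\|D$ is common to $G\|S$ and $R$. The other components are handled as follows.

- The successors of each state of $S_0$ carry the labels $0$, $3$, and at least one of $1,2$. Adding $0$ or $1$ gives exactly $\{0,\dots,4\}$. Hence $P\|S_0\sim F$.
- The nonroot labels of $B_{j,4j+1}\|S_0$ lie in $\{0,\dots,6\}$. So this component is simulated by $U_{4j+1}$.
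- We have $I_{4j}\|S_0\subseteq B_{j,4j}$. To see this, relate the roots with degree $1/\zeta_j(0)$, relate $y_n$ to $e_n$ with degree $1/\zeta_j(n)$, and relate equal free states with degree $1$. These degrees are at most $1$ because the path is safe. Condition (2a), and (2c) along the path, hold with equality. Moves to free states are answered with degree $1$.

Therefore $G\|S\sim R$.

*From a supervisor to a path.* Let $S$ be any finite fuzzy automaton with $G\|S\sim R$. Consider the $\alpha$-run of $F$ with labels $f_0=0$ and $f_n=2$ for $n\ge1$. Its weights are $2^{-n-1}$. Lemma 2 gives an ultimately periodic run $(x_n,y_n)$ of $G\|S$. Let $g_n$ be the label of $x_n$, put $c_n=f_n-g_n$, and let $W_n$ be the weight of the run $(y_n)$ in $S$. Weights in $G$ are at most $1$, so (3) gives
$$W_n\operatorname{out}_{\beta_\pm}(y_n)\ge2^{-n-1}\,5^{\pm c_n-25}.$$

Now pair $(y_n)$ with any $\alpha$-run of $G$ of weight $1$, with labels $g'_n$. Apply Lemma 2 to $G\|S\subseteq R$. We obtain a run of $R$, with labels $m_n$ and weights $W'_n$. Using (3) for both signs,
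$$2^{n+1}W'_n\ge5^{|m_n-g'_n-c_n|}.\tag{13}$$
For $n=0$ the left side is at most $2$, so $m_0=g'_0-g_0$.

First choose the run in $P$. Then $-g_0$ is a root label of $R$, so $g_0\le1$. The only such root of $G$ is that of $P$. Thus $g_0=0$, the run $(x_n)$ lies in $P$, and $c_n\in\{1,2\}$ for $n\ge1$. The numbers $c_1,c_2,\dots$ describe an ultimately periodic path $e_1e_2\cdots$ of the graph.

Next choose the run in $I_{4j}$, for each $j$. Then $m_0=4j$, so the answering run lies in $B_{j,4j}$. We prove by induction on $n$, simultaneously for all six $j$, that this run follows $e_1,\dots,e_n$ and that
$$2^{n+1}W'_n=\zeta_j(n)\in[1,2].$$
This holds for $n=0$. If it holds for $n$, then $2^{n+2}W'_{n+1}\le2\zeta_j(n)\le4<5$. By (13), $m_{n+1}=c_{n+1}$. The only successor with this label is $e_{n+1}$. Hence $2^{n+2}W'_{n+1}=\zeta_j(n+1)$, and this number is at least $1$ by (13). The upper bound follows from $\zeta_j\zeta_{j+3}=2$.

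So the path is safe, and Theorem 5 follows from Lemma 5. ∎

## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[2] C. Zhou and R. Kumar, "Control of nondeterministic discrete event systems for simulation equivalence," *IEEE Trans. Autom. Sci. Eng.*, vol. 4, 2007.

[3] F. Lin and H. Ying, "Modeling and control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

[4] D. Qiu, "Supervisory control of fuzzy discrete event systems: A formal approach," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[5] Y. Cao and M. Ying, "Supervisory control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[6] Y. Cao and M. Ying, "Observability and decentralized control of fuzzy discrete-event systems," *IEEE Trans. Fuzzy Syst.*, vol. 14, 2006.

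[7] D. Qiu and F. Liu, "Fuzzy discrete-event systems under fuzzy observability and a test algorithm," *IEEE Trans. Fuzzy Syst.*, vol. 17, 2009.

[8] W. Deng and D. Qiu, "Supervisory control of fuzzy discrete event systems for simulation equivalence," arXiv:1610.02465.

[9] R. Kumar, S. Jiang, C. Zhou, and W. Qiu, "Polynomial synthesis of supervisor for partially observed discrete-event systems by allowing nondeterminism in control," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[10] W. Qiu and R. Kumar, "Decentralized nondeterministic supervisory control of discrete event systems," in *Proc. IEEE Conf. Decision and Control*, 2004.

[11] J. Li, "Maximally permissive similarity control of nondeterministic discrete event systems," Ph.D. dissertation, Osaka University, 2022.

[12] Y. Wang, Z. Zhu, R. van Glabbeek, J. Zhang, and Y. Li, "The similarity control problem with required events," arXiv:2602.09360.

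[13] Y. Sun, H. Lin, and B. M. Chen, "Decentralized supervisory control of discrete event systems for bisimulation equivalence," arXiv:1112.3555.

[14] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126.

[15] M. Ćirić, J. Ignjatović, N. Damljanović, and M. Bašić, "Bisimulations for fuzzy automata," *Fuzzy Sets Syst.*, vol. 186, 2012.

[16] M. Ćirić, J. Ignjatović, I. Jančić, and N. Damljanović, "Algorithms for computing the greatest simulations and bisimulations between fuzzy automata," arXiv:1103.5078.

[17] F. Laroussinie and Ph. Schnoebelen, "The state explosion problem from trace to bisimulation equivalence," in *Proc. FoSSaCS*, 2000.

[18] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
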